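# The Exact Sample Complexity of Variance-Reduced Greedy-GQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Greedy-GQ (VR-Greedy-GQ) is a two time-scale algorithm for off-policy control that runs SVRG on consecutive batches of one Markovian trajectory. Ma, Chen, Zhou and Zou (2021) bounded its sample complexity by $O(\epsilon^{-2})$, where $\epsilon$ is the target squared gradient norm. We determine how far this can be improved by the choice of the two learning rates and the batch size. Let the mixing time $\tau$ be at most $\epsilon^{-p}$ for a fixed $p<1/2$. In mean square, the best achievable complexity is $\Theta(\tau^{2/3}\epsilon^{-5/3})$. For the softmax policy class and constant success probability, it is $\widetilde\Theta(\tau^{2/3}\epsilon^{-7/6})$, with no logarithmic factor when the number of states is bounded. Without variance reduction, the two criteria require $\Omega(\tau\epsilon^{-2})$ and $\Omega(\tau\epsilon^{-3/2})$ samples. The main lower bound comes from an eight-state problem with a convex quadratic objective, on which the algorithm can fail even when started at a minimizer.

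## 1 Introduction

In off-policy reinforcement learning, an agent learns a control policy from data collected by another policy. Q-learning with linear function approximation can diverge in this setting. Greedy-GQ (Maei et al., 2010) instead descends the mean squared projected Bellman error (MSPBE), using an auxiliary parameter to estimate the gradient. The MSPBE is nonconvex, so the usual goal is a point whose squared gradient norm is at most $\epsilon$.

Wang and Zou (2020) proved a sample complexity of $\widetilde O(\epsilon^{-3})$ for Greedy-GQ. Ma et al. (2021) applied SVRG (Johnson and Zhang, 2013) to both updates and obtained $O(\epsilon^{-2})$. They noted that online SVRG attains $O(\epsilon^{-5/3})$ with independent samples, and attributed the difference to Markovian noise and tracking error. This raises a first question.

- *Q1: Do Markovian sampling and the two time-scale structure force the complexity $\epsilon^{-2}$?*

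Wang, Zhou and Zou (2022) later proved $\widetilde O(\epsilon^{-2})$ for plain Greedy-GQ. They took this as evidence that batch-based variants do not save samples. Upper bounds alone cannot settle that comparison, which leads to a second question.

- *Q2: What is the best complexity of VR-Greedy-GQ over all tunings, and is it smaller than that of Greedy-GQ?*

We answer both questions with matching lower and upper bounds.

### 1.1 Our Contributions

For $\tau\le\epsilon^{-p}$ with a fixed $p<1/2$, the results are as follows. Here $M$ is the batch size and $\eta_\theta$ is the main learning rate.

| | Mean square | Constant probability (softmax) |
|---|---|---|
| Earlier bounds, fixed $\tau$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Greedy-GQ, or $M\ll\tau/\epsilon$, or $\eta_\theta M\le1$ | $\Omega(\tau\epsilon^{-2})$ | $\Omega(\tau\epsilon^{-3/2})$ |
| VR-Greedy-GQ, best tuning | $\Theta(\tau^{2/3}\epsilon^{-5/3})$ | $\widetilde\Theta(\tau^{2/3}\epsilon^{-7/6})$ |

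The lower bounds cover every batch size and every pair of constant learning rates in $(0,1]$. They rest on an error term of order $\eta_\theta^3M\tau$, which *grows* with the batch size. The analysis of Ma et al. requires $\eta_\theta M\le1$, and their exponent is tight in that range.

The matching upper bounds use the same updates and output rule, with a larger learning rate. To our knowledge, they give the first separation between Greedy-GQ and a variance-reduced variant. The separation is polynomial in both $1/\epsilon$ and $\tau$.

### 1.2 Related Work

**Gradient TD algorithms.** Xu and Liang (2021) proved $O(\epsilon^{-2})$ for mini-batch Greedy-GQ. Qiu et al. (2020) obtained $O(\epsilon^{-3/2})$, in our normalization, for nonlinear policy evaluation with independent samples and a recursive estimator.

**Nonconvex variance reduction and lower bounds.** The step size $M^{-2/3}$ for nonconvex SVRG is due to Reddi et al. (2016) and Allen-Zhu and Hazan (2016). The online rate $\epsilon^{-5/3}$ appears in Lei et al. (2017) and Li and Li (2018). Drori and Shamir (2020) proved lower bounds specific to SGD. Arjevani et al. (2023) proved $\Omega(\epsilon^{-3/2})$ for all methods with a mean-squared smooth oracle. Their dimension grows with $1/\epsilon$, which Assumption 4.1 excludes, so their bound does not conflict with the exponent $7/6$.

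**Markovian data.** Nonconvex SGD variants attain $\widetilde O(\tau\epsilon^{-2})$ (Dorfman and Levy, 2022; Beznosikov et al., 2023). Peng (2026) studies variance-reduced conditional gradient methods. Replay of Markovian samples has been analyzed for least squares (Nagaraj et al., 2020) and variational inequalities (Nakul et al., 2026).

**Proof techniques.** Our Lyapunov function combines the reference-point term of Reddi et al. and Ma et al. with the Moreau envelope technique of Davis and Drusvyatskiy (2019). Lemma E.3 is a constrained version of the quantitative Sard theorem of Yomdin (1983). Related arguments bound the length of deterministic gradient trajectories (Kurdyka, 1998; D'Acunto and Kurdyka, 2021; Josz, 2023).

## 2 Preliminaries: The MSPBE and Greedy-GQ

Consider a Markov decision process with finite state and action spaces $\mathcal S,\mathcal A$, rewards in $[0,r_{\max}]$ and discount factor $\gamma\in(0,1)$. A behavior policy generates transitions $x_t=(s_t,a_t,s_{t+1})$. We write $\mathbb E_\mu$ for the expectation over a stationary transition $x=(s,a,s')$.

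Given features $\phi_{s,a}\in\mathbb R^d$ and a target policy $\pi_\theta$, define
$$V_s(\theta)=\sum_a\pi_\theta(a|s)\phi_{s,a}^\top\theta,\qquad \delta_x(\theta)=r(x)+\gamma V_{s'}(\theta)-\phi_{s,a}^\top\theta .$$
Let $\Sigma=\mathbb E_\mu[\phi_{s,a}\phi_{s,a}^\top]$ and $\omega^*(\theta)=\Sigma^{-1}\mathbb E_\mu[\delta_x(\theta)\phi_{s,a}]$. The MSPBE is $J(\theta)=\frac12\omega^*(\theta)^\top\Sigma\,\omega^*(\theta)$.

At $w=(\theta,\omega)$, the Greedy-GQ directions are
$$G_x(w)=-\delta_x(\theta)\phi_{s,a}+\gamma(\phi_{s,a}^\top\omega)\nabla V_{s'}(\theta),\qquad H_x(w)=(\phi_{s,a}^\top\omega-\delta_x(\theta))\phi_{s,a}.$$
With $\Gamma(\theta)=\gamma\mathbb E_\mu[\nabla V_{s'}(\theta)\phi_{s,a}^\top]$, their means are
$$\mathbb E_\mu G_x=\nabla J(\theta)+\Gamma(\theta)(\omega-\omega^*(\theta)),\qquad \mathbb E_\mu H_x=\Sigma(\omega-\omega^*(\theta)).\tag{1}$$

## 3 Greedy-GQ with Variance Reduction

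We state the algorithm of Ma et al. with a single time index. Split the first $N=TM$ transitions into $T$ consecutive batches of size $M$, one per epoch. For a function $f$ of a transition, let $\bar f_t$ be its average over the batch containing $x_t$. For a sequence $X$, let $\widetilde X_t=X_{M\lfloor t/M\rfloor}$. Let $\Pi_R$ be the projection onto the ball $\mathbb B_R$ of radius $R$, and let $W=\mathbb B_R\times\mathbb B_{R_\omega}$.

**Algorithm (VR-Greedy-GQ).** Start at $w_0\in W$. For $t=0,\dots,N-1$, draw $\hat x_t$ uniformly with replacement from the current batch and set
$$\theta_{t+1}=\Pi_R\big[\theta_t-\eta_\theta\big(G_{\hat x_t}(w_t)-G_{\hat x_t}(\widetilde w_t)+\bar G_t(\widetilde w_t)\big)\big],$$
$$\omega_{t+1}=\Pi_{R_\omega}\big[\omega_t-\eta_\omega\big(H_{\hat x_t}(w_t)-H_{\hat x_t}(\widetilde w_t)+\bar H_t(\widetilde w_t)\big)\big].$$
Return $\theta_{\rm out}$, drawn uniformly from $\theta_0,\dots,\theta_{N-1}$.

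The algorithm uses $N$ samples and $O(N)$ evaluations of $G$ and $H$. For $M=1$ it is projected Greedy-GQ.

A projected method can stop on the boundary of the ball, so we measure stationarity by the gradient mapping
$$\mathcal G(\theta)=\theta-\Pi_R(\theta-\nabla J(\theta)).$$
It equals $\nabla J(\theta)$ whenever $\theta-\nabla J(\theta)\in\mathbb B_R$, as happens in all our lower bounds. We study two criteria:
$$\text{(MS)}\quad\mathbb E\|\mathcal G(\theta_{\rm out})\|^2\le\epsilon,\qquad\qquad\text{(P)}\quad\mathbb P\big(\|\mathcal G(\theta_{\rm out})\|^2\le\epsilon\big)\ge\tfrac12 .$$

## 4 Finite-Time Analysis and Lower Bounds

**Assumption 4.1 (Features).** $\|\phi_{s,a}\|\le1$ and $\Sigma\succeq\lambda_\Sigma I$ with $\lambda_\Sigma>0$. In particular, $d\le1/\lambda_\Sigma$.

**Assumption 4.2 (Policy smoothness).** Each map $\theta\mapsto\pi_\theta(a|s)$ and its gradient are $k_\pi$-Lipschitz.

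**Assumption 4.3 (Ergodicity).** For some $\Lambda\ge1$ and an integer $\tau\ge1$, we have $\sup_s d_{\rm TV}(\mathbb P(s_t\in\cdot\,|s_0=s),\mu)\le\Lambda e^{-t/\tau}$ for all $t$, where $\mu$ is the stationary state distribution.

**Assumption 4.4 (Auxiliary radius).** $\|\omega^*(\theta)\|\le R_\omega$ for all $\theta\in\mathbb B_R$.

The first three are the assumptions of Ma et al. The fourth is implicit in their tracking-error lemmas, where $R_\omega=R$.

A *softmax problem* has $\pi_\theta(a|s)\propto\exp(\sigma\phi_{s,a}^\top\theta)$ for some $\sigma\in[0,\bar\sigma]$. Such policies satisfy Assumption 4.2. Constants may depend on $d,|\mathcal A|,\gamma,r_{\max},\lambda_\Sigma,k_\pi,\bar\sigma,\Lambda,R,R_\omega$, but never on $\tau$, $\epsilon$ or the tuning.

**Theorem 4.5 (Finite-time convergence).** *Under Assumptions 4.1–4.4, there are constants $K_0,C$ and $c_*\in(0,1]$ such that the following holds. Let $1/M\le\eta_\theta\le c_*$ and $\eta_\omega=K_0\eta_\theta$, and put*
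$$\mathcal E=\frac\tau M+\eta_\theta\,\mathbf 1\{\eta_\theta^3M^2>c_*\}.$$

*(a) We have $\mathbb E\|\mathcal G(\theta_{\rm out})\|^2\le C\big(\frac1{\eta_\theta N}+\mathcal E\big)$.*

*(b) For softmax problems and $\epsilon\in(0,1)$,*
$$\mathbb P\big(\|\mathcal G(\theta_{\rm out})\|^2>\epsilon\big)\le C\Big(\frac{K_\epsilon}{\eta_\theta N\sqrt\epsilon}+\frac{\mathcal E}\epsilon\Big),\qquad K_\epsilon=\log^C(e/\epsilon).$$
*One may also take $K_\epsilon$ to be a constant that depends additionally on $|\mathcal S|$.*

For the lower bound, fix $\gamma\in(0,1)$, $R\ge2$ and $R_\omega\ge R+1$. Let $\mathcal P_\tau$ be the class of softmax problems that satisfy Assumptions 4.1–4.4 with
$$d\le3,\qquad|\mathcal S|\le8,\qquad|\mathcal A|\le5,\qquad\bar\sigma=r_{\max}=\Lambda=1,$$
and whose objective has a global minimizer in the unit ball. The initial point is part of the problem.

**Theorem 4.6 (Lower bound for every tuning).** *For each $\nu\in(0,1/3)$ there are $\lambda_\Sigma,c_\circ,c,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $\eta_\theta,\eta_\omega\in(0,1]$ and $\tau,M,T\ge1$. Define*
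$$\bar\eta=\begin{cases}\epsilon/\tau&\text{if }M<c_\circ\tau/\epsilon\text{ or }\eta_\theta M\le1,\\[2pt] \max\big\{(\epsilon/(M\tau))^{1/3},\ \epsilon^{1-\nu}\big\}&\text{otherwise.}\end{cases}$$

*(a) If (MS) holds on every problem in $\mathcal P_\tau$, then $N\ge c\big(\frac\tau\epsilon+\frac1{\bar\eta\epsilon}\big)$.*

*(b) If (P) holds on every problem in $\mathcal P_\tau$, then $N\ge c\big(\frac\tau\epsilon+\frac1{\bar\eta\sqrt\epsilon}\big)$.*

The proof also applies if the algorithm projects both parameters onto $\mathbb B_R$, as in Ma et al.

The theorem quantifies the trade-off between incrementalism and variance reduction that those authors discuss. Below the batch size $c_\circ\tau/\epsilon$, the lower bounds for plain Greedy-GQ remain in force. Above it, the cost grows at least as $M^{1/3}$ until $\bar\eta$ saturates. The two theorems meet at $M\asymp\tau/\epsilon$.

**Corollary 4.7 (Sample complexity).** *With $M\asymp\tau/\epsilon$ and $\eta_\theta\asymp\eta_\omega\asymp\max\{(\epsilon/\tau)^{2/3},\epsilon\}$, the algorithm achieves*
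$$\text{(MS) with }\ N=O\Big(\frac\tau\epsilon+\min\Big\{\frac{\tau^{2/3}}{\epsilon^{5/3}},\frac1{\epsilon^2}\Big\}\Big),$$
*and on softmax problems it achieves*
$$\text{(P) with }\ N=O\Big(\frac\tau\epsilon+K_\epsilon\frac{\tau^{2/3}}{\epsilon^{7/6}}\Big).$$
*On the class of Theorem 4.6 we have $K_\epsilon=O(1)$. There, both bounds are optimal over all tunings up to constants if $\tau\le\epsilon^{-(1-3\nu)/2}$, and up to a factor $O(\epsilon^{-\nu})$ for every $\tau$.*

## 5 Sketch of the Technical Proof

This section is informal. Complete proofs are in the appendix.

**Step 1.** We take a Moreau envelope of the objective plus the tracking error, anchored at both $w_t$ and $\widetilde w_t$. It decreases at each step in conditional expectation, up to the batch error. This gives Theorem 4.5(a).

**Step 2.** For softmax policies, the values of $J$ at points with gradient at most $r$ lie in a few intervals of length $r$. At gradient size $r$, crossing one interval takes about $1/(\eta_\theta r)$ steps. Summing over dyadic $r\ge\sqrt\epsilon$ gives Theorem 4.5(b).

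**Step 3.** One-dimensional examples show that a successful tuning needs $\eta_\theta N\gtrsim\epsilon^{-1/2}$, or $\eta_\theta N\gtrsim\epsilon^{-1}$ for (MS). It also needs $\max\{M,1/\eta_\theta\}\gtrsim\tau/\epsilon$ and $\eta_\omega\gtrsim\eta_\theta$.

**Step 4.** The reference update has an error of size $\sqrt{\tau/M}$ and is reused $M$ times. Along a flat direction, it moves the iterate a distance $D=\eta_\theta\sqrt{M\tau}$ from its reference point. The SVRG correction then has variance $D^2$, which produces squared error $\eta_\theta D^2=\eta_\theta^3M\tau$ in a curved direction. Together with $M\gtrsim\tau/\epsilon$, this forces $\eta_\theta\lesssim(\epsilon/\tau)^{2/3}$.

## 6 The Hard Instances

### 6.1 A Template

The states are pairs $(\zeta,i)\in\{\pm1\}\times\{1,2,3,4\}$. The behavior policy chooses uniformly among actions $1,\dots,4$. Action $i$ leads to the state $(\zeta',i)$. With probability $1/\tau'$ the sign is *refreshed*, meaning that $\zeta'$ is a new uniform sign. Otherwise $\zeta'=\zeta$. For any integer $\tau'\le\tau$, Assumption 4.3 holds with $\Lambda=1$. The chain starts in stationarity.

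Choose unit vectors $\varphi_i$, vectors $\mathsf m_s$ of norm at most $2$, numbers $\mathsf r_s\in[0,2]$ and a scale $\kappa\le\gamma/14$. Set $r(s,i,s')=\kappa\mathsf r_{s'}$ and $\phi_{s,i}=\kappa\varphi_i$ for $i\le4$. Add a fifth action, unused by the behavior policy, with feature
$$\phi_{s,5}=\kappa\Big(5\mathsf m_s/\gamma-\sum_{i\le4}\varphi_i\Big).$$
All features have norm at most $1$.

Take $\sigma=0$, so that $\gamma V_s(\theta)=\kappa\mathsf m_s^\top\theta$. Put
$$\alpha=\kappa^2\eta_\theta,\qquad\beta=\kappa^2\eta_\omega,\qquad\mathsf d=\mathsf r_{s'}+(\mathsf m_{s'}-\varphi_i)^\top\theta .$$
Then
$$-\eta_\theta G_x=\alpha\big(\mathsf d\,\varphi_i-(\varphi_i^\top\omega)\mathsf m_{s'}\big),\qquad-\eta_\omega H_x=\beta(\mathsf d-\varphi_i^\top\omega)\varphi_i.\tag{2}$$
We use the following functions of a transition:
$$\chi_1=\mathbf 1_{i=1},\quad\chi_2=\mathbf 1_{i\in\{2,3\}},\quad\chi_3=\mathbf 1_{i=4},\quad\xi=\mathbf 1_{i=2}-\mathbf 1_{i=3},\quad\varsigma=\zeta'\chi_3 .$$

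### 6.2 The Valley Problem

Take $d=3$, $\tau'=\tau$ and parameters $a,b,\rho\in(0,1]$.

| Action $i$ | $\varphi_i$ | $\mathsf m_{s'}$ | $\mathsf r_{s'}$ |
|---|---|---|---|
| $1$ | $\mathbf e_1$ | $(1-a)\mathbf e_1$ | $0$ |
| $2,3$ | $\mathbf e_2$ | $\rho\xi\mathbf e_1$ | $0$ |
| $4$ | $\mathbf e_3$ | $\mathbf e_3+b\zeta'\mathbf e_1$ | $1$ |

Write $u,v$ for the first two coordinates of $\theta$. Then
$$\omega^*(\theta)=(-au,-v,1),\qquad J(\theta)=\tfrac{\kappa^2}8(1+a^2u^2+2v^2).\tag{3}$$
We start at $\theta_0=0$ and $\omega_0=\mathbf e_3$, a global minimizer with no tracking error. The parameter $b$ lets the batch error move $u$, and $\rho$ converts that motion into noise in $v$. A small $a$ keeps $u$ away from the boundary.

## 7 Conclusion

Tuning improves the exponent of VR-Greedy-GQ from $2$ to $5/3$ in mean square and to $7/6$ in probability, and no further. Markovian sampling and tracking error therefore do not force the exponent $2$, and variance reduction does save samples.

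The lower bounds concern this algorithm with constant learning rates and its uniform output rule. They are not information-theoretic. They are worst-case over a class containing $\sigma=0$, and we have not proved them for each fixed $\sigma>0$. For very slow mixing, a factor $\epsilon^{-\nu}$ remains. We have not optimized the constants, and the power of the logarithm in $K_\epsilon$ depends on $d$.

# Appendix

## A Filtration and Constants

We write $\mathbb E_t$ for the expectation given the whole trajectory and the draws $\hat x_0,\dots,\hat x_{t-1}$. The letters $c,C$ denote positive constants with the dependence stated in Section 4, while $c_0,C_0$ denote absolute constants. All four may change between occurrences. The normal cone of $\mathbb B_R$ at $\theta$ is $\mathcal N(\theta)$, and $\Delta X_t=X_{t+1}-X_t$.

## B Proof of Theorem 4.5

Write $\eta=\eta_\theta$ and $h=\eta M\ge1$. Let $L_0$ bound $\|\Gamma(\theta)\|+\|\nabla\omega^*(\theta)\|$ on $\mathbb B_R$, and set $K_0=(1+L_0^2)/(2\lambda_\Sigma)$. Define
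$$F_x=(G_x,K_0H_x),\qquad F=\mathbb E_\mu F_x,\qquad\Psi(w)=J(\theta)+\tfrac12\|\omega-\omega^*(\theta)\|^2 .$$
The maps $F_x$, $\nabla J$ and $\nabla\Psi$ are bounded and Lipschitz on $W$. Let $L\ge1+L_0+K_0$ be a common Lipschitz constant, and put $\varrho=16L$.

The algorithm reads $w_{t+1}=\Pi_W(w_t-\eta g_t)$, where
$$g_t=\bar F_t(w_t)+\Xi_t,\qquad\mathbb E_t\Xi_t=0,\qquad\|\Xi_t\|\le2L\|w_t-\widetilde w_t\|.$$
Since $w_t$ depends on the current batch, we use the uniform error $b_t=\sup_W\|\bar F_t-F\|$. Lemma E.2 gives $\mathbb Eb_t^2\le C\tau/M$.

**The Lyapunov function.** For a small constant $\iota\le1/2$, let $\varkappa_t=\frac\iota h\big(1-\frac{t\bmod M}M\big)$ and
$$\mathcal R_t=\min_{w\in W}\Big\{\Psi(w)+\frac\varrho2(1-\varkappa_t)\|w-w_t\|^2+\frac\varrho2\varkappa_t\|w-\widetilde w_t\|^2\Big\}.$$
Fix $t$, and let $\hat w=(\hat\theta,\hat\omega)$ be the minimizer. Put
$$p=\varrho\big((1-\varkappa_t)w_t+\varkappa_t\widetilde w_t-\hat w\big),\qquad p'=\varrho(w_t-\hat w),$$
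$$D_t=\|w_t-\widetilde w_t\|/h,\qquad S_t=\|p\|^2+D_t^2 .$$
Then $\|p'-p\|\le\varrho\iota D_t$.

Given $\hat\theta$, the unconstrained minimizer in $\omega$ is a convex combination of $\omega^*(\hat\theta)$, $\omega_t$ and $\widetilde\omega_t$. It is feasible by Assumption 4.4. Hence the optimality condition is $p=\nabla\Psi(\hat w)+n$, with $n=(n_\theta,0)$ and $n_\theta\in\mathcal N(\hat\theta)$. In coordinates,
$$p_\omega=\hat\omega-\omega^*(\hat\theta),\qquad p_\theta=\nabla J(\hat\theta)+n_\theta-\nabla\omega^*(\hat\theta)^\top p_\omega .$$
By (1), $F(\hat w)+n=\big(p_\theta+(\Gamma+\nabla\omega^{*\top})p_\omega,\ K_0\Sigma p_\omega\big)$. The choice of $K_0$ and $L$ gives
$$\langle p,F(\hat w)+n\rangle\ge\tfrac12\|p\|^2,\quad\|F(\hat w)+n\|\le L\|p\|,\quad\|\nabla J(\hat\theta)+n_\theta\|\le L\|p\|.\tag{4}$$

Since $\hat\theta=\Pi_R(\hat\theta+n_\theta)$, nonexpansiveness gives $\|\mathcal G(\hat\theta)\|\le L\|p\|$. Also, $\mathcal G$ is $(2+L)$-Lipschitz. Therefore
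$$\|\mathcal G(\theta_t)\|^2\le C_1S_t\tag{5}$$
for a constant $C_1$. Completing the square, and using that $\|p\|$ and $hD_t$ are bounded, we also get
$$0\le\mathcal R_t-J(\hat\theta)=\frac{\|p_\omega\|^2}2+\frac{\|p\|^2}{2\varrho}+\frac\varrho2\varkappa_t(1-\varkappa_t)h^2D_t^2\le C\sqrt{S_t}.\tag{6}$$

**One-step descent.** Let $\varkappa'=\varkappa_t-\iota\eta/h^2$. We may compute $\mathcal R_{t+1}$ with weight $\varkappa'$ and anchors $w_{t+1},\widetilde w_t$. This remains true when $t+1$ starts an epoch, because then $\varkappa'=0$ and $\widetilde w_{t+1}=w_{t+1}$. Testing that minimum at $\hat w$ gives
$$\Delta\mathcal R_t\le\frac\varrho2(1-\varkappa')\big(\|w_{t+1}-\hat w\|^2-\|w_t-\hat w\|^2\big)+\frac{\varrho\iota\eta}{2h^2}\big(\|w_t-\hat w\|^2-\|\widetilde w_t-\hat w\|^2\big).$$
We have $\|\widetilde w_t-\hat w\|^2\ge\frac12h^2D_t^2-\|w_t-\hat w\|^2$. So the second term is at most $\iota\eta(\|p'\|^2-4D_t^2)$.

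Since $\hat w=\Pi_W(\hat w+\eta n)$, the first term is at most
$$(1-\varkappa')\Big(-\eta\langle p',g_t+n\rangle+\frac\varrho2\eta^2\|g_t+n\|^2\Big).$$
By (4) and Young's inequality, with $C$ independent of $\iota$,
$$\begin{aligned}\langle p',F(w_t)+n\rangle&\ge\tfrac12\|p\|^2-\varrho\iota LD_t\|p\|-\tfrac1{16}\|p'\|^2\ge\tfrac14\|p\|^2-C\iota^2D_t^2,\\ \|p'\|\,b_t&\le\tfrac18\|p\|^2+C\iota^2D_t^2+Cb_t^2,\\ \|g_t+n\|^2&\le C\big(\|p\|^2+\iota^2D_t^2+b_t^2+h^2D_t^2\big).\end{aligned}$$
Set $m_t=-(1-\varkappa')\langle p',\Xi_t\rangle$. As $1-\varkappa'\in[\frac12,1]$, these bounds give
$$\frac{\Delta\mathcal R_t}\eta\le-\Big(\frac1{16}-C\iota-C\eta\Big)\|p\|^2-(4\iota-C\iota^2)D_t^2+Cb_t^2+C\eta h^2D_t^2+m_t .$$

Fix $\iota$ small, and then $c_*$ small. If $\eta h^2=\eta^3M^2\le c_*$, the term $C\eta h^2D_t^2$ is absorbed by the negative multiple of $D_t^2$. Otherwise we bound it by $C\eta$. With $B_t=b_t^2+\eta\mathbf 1\{\eta^3M^2>c_*\}$, we obtain
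$$\Delta\mathcal R_t\le Z_t:=\eta(-cS_t+CB_t+m_t).\tag{7}$$
Here $\mathbb E_tm_t=0$, $|m_t|\le C\sqrt{S_t}$ and $\mathbb EB_t\le C\mathcal E$. The quantities $S_t,B_t,\mathcal R_t$ lie in $[0,C]$.

Summing (7) in expectation and using (5) proves part (a).

**The tail bound.** Let $r\ge C_2\eta$ for a large constant $C_2$, and let $K(r)$ be as in Lemma E.3. By that lemma, (4) and (6), there is a deterministic set $\mathcal Y\subset\mathbb R$ with $|\mathcal Y|\le CK(r)$ such that
$$S_t\le r^2\quad\Longrightarrow\quad\operatorname{dist}(\mathcal R_t,\mathcal Y)\le r .$$

Define $\psi(y)=\int_{-\infty}^y\exp(-\operatorname{dist}(y',\mathcal Y)/r)\,dy'$. This function is increasing, with $0\le\psi\le2r|\mathcal Y|$ and $\psi'\le1$. Since $\log\psi'$ is $(1/r)$-Lipschitz,
$$\psi(y+z)\le\psi(y)+\psi'(y)(z+z^2/r)\qquad\text{for }|z|\le r .$$
We have $|Z_t|\le C\eta\le r$ and $Z_t^2\le C\eta^2(S_t+B_t)$. For large $C_2$, (7) therefore gives
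$$\mathbb E_t\psi(\mathcal R_{t+1})-\psi(\mathcal R_t)\le\eta\psi'(\mathcal R_t)\big(-\tfrac c2S_t+CB_t\big)\le-\tfrac c{2e}\eta S_t\mathbf 1\{S_t\le r^2\}+C\eta B_t .$$
Summing in expectation yields
$$\frac1N\sum_{t<N}\mathbb P\big(r^2/4<S_t\le r^2\big)\le C\Big(\frac{K(r)}{\eta Nr}+\frac{\mathcal E}{r^2}\Big).\tag{8}$$

Let $r_j=2^j\sqrt{\epsilon/C_1}$ for $j\ge1$. If $r_1\ge C_2\eta$, sum (8) over the $r_j$. Since $K$ is nonincreasing, (5) gives part (b). If $r_1<C_2\eta$, then $\epsilon\le C\eta^2\le C\mathcal E$, because $\mathcal E\ge\eta^{3/2}$ always holds. Part (b) is then trivial for a large constant. ∎

## C Proof of Theorem 4.6

Put $q=14/\nu$. We choose constants in this order: $\kappa$ small, $c_\circ\le1$ small, $A\ge1/c_\circ$ large, and $\epsilon_0$ small. Set $\lambda_\Sigma=\kappa^2/4$ and $r_0=\sqrt{2\epsilon}/\kappa^2$. Recall that $\alpha,\beta\le\kappa^2$. All $o(\cdot)$ terms refer to $\epsilon\to0$ and are uniform in $\tau$ and the tuning.

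Either criterion implies, by Markov's inequality in the case of (MS), that
$$\mathbb P\big(\|\mathcal G(\theta_{\rm out})\|^2\le2\epsilon\big)\ge\tfrac12\quad\text{on every problem in }\mathcal P_\tau.\tag{9}$$
We derive four constraints from (9). Each problem below has $\|\omega^*(\theta)\|\le1+\|\theta\|$, has a global minimizer in the unit ball, and satisfies $\mathcal G=\nabla J$ at the points considered.

### C.1 The run must be long

**Claim 1.** *We have $\alpha N\ge c/\sqrt\epsilon$. Under (MS), $\alpha N\ge c/\epsilon$.*

Take one state and two actions, with features $\kappa$ and $\kappa(2/\gamma-1)$. The behavior policy takes the first action, and the reward is $\kappa$. With $\sigma'=\sigma\kappa(1/\gamma-1)$ and $f(\theta)=(1-\gamma)\theta\tanh(\sigma'\theta)$, we have
$$\gamma V(\theta)=\kappa(\theta+f(\theta)),\qquad J=\tfrac{\kappa^2}2(1+f)^2 .$$
All samples are identical, so the updates are deterministic:
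$$\Delta\theta=\alpha\big(1+f-(1+f')\omega\big),\qquad\Delta\omega=\beta(1+f-\omega).$$

Start at $(1,1)$. For small $\sigma'$, on $[\frac12,\frac32]$ we have $0\le f\le3\sigma'$ and $c\sigma'\le f'\le3\sigma'$. Until $\theta$ leaves this interval, $\omega\in[1,1+3\sigma']$ and $|\Delta\theta|\le C\alpha\sigma'$. Choose $\sigma'=C\sqrt\epsilon$ so that $|J'|^2>2\epsilon$ on the interval. By (9) the iterate must leave it, which proves the first statement.

For the second, use the template with $d=1$, $\varphi_i=1$, $\mathsf m=0$, $\mathsf r=1$ and $w_0=0$. Then $|J'(\theta_t)|=\kappa^2(1-\alpha)^t$. Since $N\ge1/\alpha$, the mean squared gradient is at least $c/(\alpha N)$. ∎

### C.2 The noise must be averaged

**Claim 2.** *We have $\max\{M,1/\alpha\}\ge c_\circ\tau/\epsilon$.*

Suppose not. Put $k=\lceil1/\alpha\rceil$ and $n=\max\{M,k\}\le2c_\circ\tau/\epsilon$. Use the template with
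$$d=1,\quad\varphi_i=1,\quad\mathsf m=0,\quad\mathsf r=1+\varsigma,\quad\tau'=\lceil n\epsilon/(2c_\circ)\rceil\le\tau ,$$
and $w_0=(1,0)$. Then $v_t=\theta_t-1$ satisfies $v_{t+1}=(1-\alpha)v_t+\alpha\bar\varsigma_t$, and $J'(\theta_t)=\kappa^2v_t$. The iterate stays in $[0,2]$.

Thus $v_t=\sum_j\lambda_j\varsigma(x_j)$ with deterministic $\lambda_j\ge0$. For $t\ge3k$, each of the last $3k$ steps contributes its batch mean with weight at least $c_0\alpha$.

- If $M\le k$, these steps contain consecutive complete epochs of total length at least $k$.
- If $M>k$, one epoch contains at least $k/2$ of the last $k$ steps.

In both cases, $\lambda_j\ge c_0/n$ on $n$ consecutive indices. Lemma E.4 gives
$$\mathbb P(|v_t|\le r_0)\le C_0\big(\sqrt{\tau'/n}+r_0\sqrt{n/\tau'}\big)\le C_0\big(\kappa+\sqrt{\epsilon/c_\circ}+\sqrt{c_\circ}/\kappa^2\big)\le\tfrac14 .$$
By Claim 1, the indices $t<3k$ form an $o(1)$ fraction of the run. This contradicts (9). ∎

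### C.3 The auxiliary update must keep up

**Claim 3.** *We have $\beta>\alpha/5$.*

Suppose $\beta\le\alpha/5$. Use the template with $d=1$, $\varphi_i=1$, $\mathsf m=2$, $\mathsf r=0$ and $w_0=(2,0)$. Then $J'=\kappa^2\theta$ and $\Delta\omega=\beta(\theta-\omega)$. Hence $|\omega|\le R$ and $|\Delta\theta|\le3R\alpha$. With $g=\theta-2\omega$, every unprojected step satisfies
$$\Delta\theta=\alpha g,\qquad\Delta g=(\alpha-\beta)g-\beta\theta .$$

Consider any visit of $\theta$ to $[-1,1]$. By symmetry, suppose it enters from above, so that $g<0$ just before entry. While $\theta\ge0$, we have $\Delta g\le\frac12\Delta\theta\le0$. Hence $g\le-\frac14$ when $\theta$ first becomes at most $\frac12$. From then until the visit ends,
$$\Delta g\le-(\alpha-\beta)/4+\beta\le0,$$
so $\theta$ decreases by at least $\alpha/4$ per step.

The visit therefore spends at most $1+8r_0/\alpha$ steps in $[-r_0,r_0]$. Before those, it spends at least $1/(12R\alpha)$ steps in $(\frac12,1]$. For small $\kappa$ and $\epsilon$, we have $12R(\alpha+8r_0)<1$. So fewer than half of the iterates lie in $[-r_0,r_0]$, contradicting (9). ∎

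### C.4 A large batch limits the learning rate

**Claim 4.** *If $M\ge c_\circ\tau/\epsilon$ and $N\le\epsilon^{-2+\nu}$, then $\alpha<A\max\{(\epsilon/(M\tau))^{1/3},\epsilon^{1-\nu}\}$.*

**Parameters.** Suppose not. Put $\ell=\log(1/\epsilon)$ and use the valley problem with
$$D^2=\min\{\alpha^2M\tau,\epsilon^{\nu/3}\},\qquad b=\frac D{\alpha\sqrt{M\tau}},\qquad\rho^2=\frac{A\epsilon}{\alpha D^2},\qquad a^2=\frac1{\ell^4\alpha M}.$$
The hypotheses give $\alpha M\ge\epsilon^{-1/3}$, so $a\le\epsilon^{1/6}$ and $\ell/\sqrt M=o(\sqrt\alpha)$. Clearly $b\le1$. Moreover,
$$\rho\le1,\qquad\rho^2\alpha\sqrt M\le A\epsilon^{\nu/6}.\tag{10}$$
To check (10), consider the two values of $D$.

- If $D^2=\alpha^2M\tau$, then $\rho^2\le A^{-2}$ and $\alpha\sqrt M\le D\le\epsilon^{\nu/6}$.
- If $D^2=\epsilon^{\nu/3}$, then $\rho^2\le\epsilon^{2\nu/3}$ and $\rho^2\alpha\sqrt M=A\epsilon^{1-\nu/3}\sqrt M$, where $M\le\epsilon^{-2+\nu}$.

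**Typical trajectories.** Define $u_0^\circ=0$ and
$$\Delta u_t^\circ=-\frac{u_t^\circ}{4\ell^4M}-\alpha b\,\bar\varsigma_t.\tag{11}$$
This sequence depends only on the trajectory. A sample from $j$ epochs earlier enters $u_t^\circ$ with weight at most $2\alpha b\,e^{-j/(4\ell^4)}$ in absolute value. The weight vector thus has Euclidean norm at most $C\ell^2D/\sqrt\tau$.

Call the trajectory *typical* if, throughout the run,
$$|\bar\chi_{i,t}-\mathbb E_\mu\chi_i|\le\frac\ell{\sqrt M},\qquad|\bar\xi_t|\le\frac\ell{\sqrt M},\qquad|\bar\varsigma_t|\le\ell\sqrt{\frac\tau M},\qquad|u_t^\circ|\le\ell^3D .$$
The actions are independent, so Hoeffding's inequality controls the first two bounds. Lemma E.1 controls the last two. By a union bound, the trajectory is typical with probability at least $1-CNe^{-c\ell^2}=1-o(1)$.

Condition on a typical trajectory, and define
$$\|X\|_*=\max_{t}\big(\mathbb E[|X_t|^q\mid\text{trajectory}]\big)^{1/q}.$$
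These norms are finite, since the run has finitely many outcomes.

**The unprojected dynamics.** We first analyze the algorithm without projections. For $|f|\le1$, the SVRG estimate of the term $f(x)X_t$ is
$$[f,X]_t=\bar f_tX_t+(f(\hat x_t)-\bar f_t)(X_t-\widetilde X_t).$$
Its second summand is a martingale difference with $L^q$ norm at most $4\|X\|_*$. Write $\omega=(z_1,z_2,1+z_3)$. By (2),
$$\begin{aligned}\Delta u&=-\alpha\big([\chi_1,au+(1-a)z_1]+\rho[\xi,z_2]+b[\varsigma,z_3]+b\bar\varsigma\big),\\ \Delta v&=\alpha\big(\rho[\xi,u]-[\chi_2,v]\big),\\ \Delta z_1&=-\beta[\chi_1,au+z_1],\\ \Delta z_2&=\beta\big(\rho[\xi,u]-[\chi_2,v+z_2]\big),\\ \Delta z_3&=\beta\big(b[\varsigma,u]-[\chi_3,z_3]\big).\end{aligned}$$
All five sequences start at zero. The third coordinate of $\theta$ equals $(\alpha/\beta)z_3$, and $\alpha/\beta<5$ by Claim 3.

Suppose that $X_0=0$ and $\Delta X=\beta'([f,U]-[\chi_i,X])$ with $0<\beta'\le\kappa^2$. Since $\bar\chi_{i,t}\ge1/5$, Lemma E.5 gives
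$$\|X\|_*\le5\max_t|\bar f_t|\,\|U\|_*+4\sqrt{5q\beta'}\,(\|U\|_*+\|X\|_*).$$
We take $8\kappa\sqrt{5q}\le1$, so that
$$\|X\|_*\le C\big(\max_t|\bar f_t|+\sqrt{\beta'}\big)\|U\|_*.\tag{12}$$
By (12) and linearity,
$$\|v\|_*\le C\rho\sqrt\alpha\|u\|_*,\quad\|z_1\|_*\le Ca\|u\|_*,\quad\|z_2\|_*\le C\rho\|u\|_*,\quad\|z_3\|_*\le Cb\|u\|_*.\tag{13}$$

**The flat coordinate follows $u^\circ$.** Let $y=u-(1-a)(\alpha/\beta)z_1$, so that $\|u-y\|_*\le Ca\|u\|_*$. The terms in $z_1$ cancel in $\Delta y$, and we get
$$\Delta(y-u^\circ)=-\frac{\alpha a^2}4(y-u^\circ)-\alpha a^2\Big([\chi_1,u]-\frac y4\Big)-\alpha\rho[\xi,z_2]-\alpha b[\varsigma,z_3].$$
Apply Lemma E.5 with $k=\alpha a^2/4=1/(4\ell^4M)$. By typicality and (13), the last three terms contribute at most $C\|u\|_*$ times, respectively,
$$\ell M^{-1/2}+a,\qquad\ell^5\rho^2\alpha\sqrt M,\qquad\ell^5b^2\alpha\sqrt{M\tau}\le\ell^5D .$$
By (10), it follows that $\|u-u^\circ\|_*\le\epsilon^{\nu/7}\|u\|_*$ for small $\epsilon$. Hence
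$$\|u\|_*\le2\ell^3D,\qquad\|u-u^\circ\|_*=o(D).\tag{14}$$

By (13) and (14), each coordinate of $w_t-w_0$ has $\|\cdot\|_*\le\epsilon^{\nu/7}$. Markov's inequality and a union bound show that $\max_t\|w_t-w_0\|\le1$, except with probability $CN\epsilon^2=o(1)$. On this event no projection is active, so the actual algorithm agrees with the unprojected one.

**The curved coordinate is rarely small.** Define $v_0^\circ=0$ and $\Delta v^\circ=\alpha(\rho[\xi,u^\circ]-[\chi_2,v^\circ])$. Since $\rho\sqrt\alpha D=\sqrt{A\epsilon}$, (12) and (14) give
$$\|v-v^\circ\|_*=o(\sqrt\epsilon).\tag{15}$$

Fix $t$ with $t\bmod M\ge M/10$. We have $\tau/M\le\epsilon/c_\circ$. By Lemma E.4, there is thus an absolute constant $c_1>0$ such that $|\bar\varsigma_t|\ge c_1\sqrt{\tau/M}$ with probability at least $0.9$ over the trajectory. Take a typical trajectory with this property.

Let $k=\lceil1/\alpha\rceil\le M/20$. The steps $j\in[t-k,t)$ lie in the epoch of $t$, at least $M/20$ steps after its start. By (11),
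$$|u_j^\circ-\widetilde u_j^\circ|\ge\frac{c_1D}{20}-\frac D{4\ell}\ge\frac{c_1D}{40}.$$

Condition also on the draws before $t-k$ and on the values $\chi_2(\hat x_j)$ for $j\in[t-k,t)$. Up to terms fixed by this conditioning,
$$v_{j+1}^\circ=(1-\alpha\chi_2(\hat x_j))v_j^\circ+\alpha\rho(u_j^\circ-\widetilde u_j^\circ)\,\xi(\hat x_j).$$
So $v_t^\circ$ is a constant plus a weighted sum of independent signs, one for each $j$ with $\chi_2(\hat x_j)=1$. By typicality, each sign takes either value with probability at least $1/4$. Each weight has magnitude at least $c_0\alpha\rho D=c_0\sqrt{\alpha A\epsilon}$.

By Chebyshev's inequality there are at least $k/4$ signs, except with probability $C_0/k$. Fact F.2 now gives
$$\mathbb P\big(|v_t^\circ|\le3r_0\mid\text{trajectory}\big)\le C_0\Big(\kappa+\frac1{\kappa^2\sqrt A}\Big)\le0.1 .$$

By (3), $\|\nabla J(\theta_t)\|^2\le2\epsilon$ requires $|v_t|\le2r_0$. By (15) and the bounds above, this has probability at most $0.2+o(1)$. The excluded indices $t$ form a fraction $0.1+o(1)$ of the run. The probability in (9) is therefore at most $0.3+o(1)$, a contradiction. ∎

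### C.5 Deriving the final bound

Claims 1 and 2 give $N\ge\max\{M,1/\alpha\}\ge c_\circ\tau/\epsilon$.

If $M<c_\circ\tau/\epsilon$ or $\eta_\theta M\le1$, Claim 2 gives $\alpha\le\bar\eta/c_\circ$. Otherwise, either $N>\epsilon^{-2+\nu}\ge1/(\bar\eta\epsilon)$ and we are done, or Claim 4 gives $\alpha\le A\bar\eta$. Substituting these bounds on $\alpha$ into Claim 1 proves both parts. ∎

## D Proof of Corollary 4.7

Put $\eta_*=\max\{(\epsilon/\tau)^{2/3},\epsilon\}$. For a large constant $A'$, choose
$$M=\lceil A'\tau/\epsilon\rceil,\qquad\eta_\theta=\max\{c_*M^{-2/3},\epsilon/A'\}\asymp\eta_*,\qquad\eta_\omega=K_0\eta_\theta .$$
Theorem 4.5 applies, with $\mathcal E\le2\epsilon/A'$. Round $N$ up to a multiple of $M$. Then (MS) holds with $N=O(M+1/(\eta_*\epsilon))$, and (P) holds with $N=O(M+K_\epsilon/(\eta_*\sqrt\epsilon))$. Larger constants give any fixed success probability below one. Separating the cases $\tau\le\epsilon^{-1/2}$ and $\tau>\epsilon^{-1/2}$ shows that
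$$\frac\tau\epsilon+\frac1{\eta_*\sqrt\epsilon}\asymp\frac\tau\epsilon+\frac{\tau^{2/3}}{\epsilon^{7/6}}.$$

Conversely, every tuning has $\bar\eta\le C\max\{(\epsilon/\tau)^{2/3},\epsilon^{1-\nu}\}$. This is at most $C\epsilon^{-\nu}\eta_*$ in general, and at most $C\eta_*$ when $\tau\le\epsilon^{-(1-3\nu)/2}$. Theorem 4.6 completes the proof. ∎

## E Technical Lemmas

**Lemma E.1 (Markovian sums).** *Let $|f|\le1$ and $\mathbb E_\mu f=0$. For deterministic, finitely supported weights $\lambda$, let $X=\sum_t\lambda_tf(x_t)$. Then $\|X\|_{L^q}\le C\sqrt{q\tau}\|\lambda\|_2$ for all $q\ge2$. Consequently, $\mathbb P(|X|>z\sqrt\tau\|\lambda\|_2)\le Ce^{-cz^2}$ for $z>0$.*

*Proof.* Consider one residue class of indices modulo $\tau$. Denote its terms by $\lambda_i'f_i$, and let $\mathcal F_i$ be the history through its $i$th transition. Assumption 4.3 gives $|\mathbb Ef_i|\le Ce^{-i}$ and $|\mathbb E[f_i|\mathcal F_j]|\le Ce^{-(i-j)}$ for $j\le i$.

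The sum over this class therefore has mean at most $C\|\lambda'\|_2$ in absolute value. Its $j$th Doob increment is bounded by $C\sum_{i\ge j}|\lambda_i'|e^{-(i-j)}$. By Young's convolution inequality, these bounds have Euclidean norm at most $C\|\lambda'\|_2$. Fact F.1 then bounds the $L^q$ norm of the sum by $C\sqrt q\|\lambda'\|_2$.

Adding the $\tau$ classes and applying Cauchy–Schwarz proves the moment bound. Markov's inequality with $q\asymp z^2$ gives the tail bound. ∎

**Lemma E.2 (Uniform batch error).** *We have $\mathbb E\sup_W\|\bar F_t-F\|^2\le C\tau/M$.*

*Proof.* Let $f$ be a coordinate of $\bar F_t-F$, and let $q=2d+1$. At almost every $w$, all of the finitely many Lipschitz maps $F_x$ are differentiable. At such a point, $f$ and its partial derivatives are batch averages of bounded, centered functions. Lemma E.1 gives $\mathbb E(|f(w)|^q+\|\nabla f(w)\|^q)\le C(\tau/M)^{q/2}$.

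Morrey's inequality on the convex body $W\subset\mathbb R^{2d}$ states that $\sup_W|f|^q\le C\int_W(|f|^q+\|\nabla f\|^q)$. Take expectations and apply Jensen's inequality. ∎

**Lemma E.3 (Near-critical values).** *For a softmax problem and $r>0$, the set*
$$\{J(\theta):\theta\in\mathbb B_R,\ \operatorname{dist}(-\nabla J(\theta),\mathcal N(\theta))\le r\}$$
*is covered by $K(r)=C\log^C(e+1/r)$ intervals of length $r$. It is also covered by a number of such intervals that is independent of $r$ but depends on $|\mathcal S|$.*

*Proof.* For complex $\theta$ with $\|\operatorname{Im}\theta\|\le1/(1+\bar\sigma)$, each number $\exp(\sigma\phi_{s,a}^\top\theta)$ has argument in $[-1,1]$. The softmax denominator thus has modulus at least $\cos(1)$ times the sum of their moduli. Hence $J$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[-R,R]^d$.

Its tensor Chebyshev coefficients therefore decay geometrically. Truncation gives a polynomial $P$ of degree at most $k=\lceil C\log(e+1/r)\rceil$ with $|P-J|\le r$ and $\|\nabla P-\nabla J\|\le r$ on the ball. It suffices to cover $P(\mathcal C)$, where
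$$\mathcal C=\{\theta\in\mathbb B_R:\operatorname{dist}(-\nabla P(\theta),\mathcal N(\theta))\le2r\}.$$

The set $\mathcal C$ is compact. For $y\in P(\mathcal C)$, let $\vartheta(y)$ be the lexicographically smallest point of $\mathcal C\cap P^{-1}(y)$. Call $y$ *regular* if $\vartheta$ is defined and $C^1$ on an open interval around $y$, with each coordinate constant or strictly monotone there.

By Fact F.3, only finitely many points of $P(\mathcal C)$ are not regular. They are described by a first-order formula whose shape depends only on $d$ and whose polynomials have degree $O(k)$. By Fact F.4, there are at most $k^C$ of them. The rest of $P(\mathcal C)$ consists of at most $k^C$ open intervals.

On such an interval $I$, every coordinate of $\vartheta$ is monotone, so $\int_I\|\vartheta'\|\le2dR$. For $y\in I$ and $n\in\mathcal N(\vartheta(y))$, the function $\langle n,\vartheta(\cdot)\rangle$ is maximal at $y$, so $\langle n,\vartheta'(y)\rangle=0$. Choose $n$ nearest to $-\nabla P(\vartheta(y))$ and differentiate $P(\vartheta(y))=y$. This gives
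$$1=\langle\nabla P(\vartheta(y))+n,\vartheta'(y)\rangle\le2r\|\vartheta'(y)\| .$$
Integrating yields $|I|\le4dRr$, which proves the first statement.

For the second, run the same argument with $P=J$. For fixed $|\mathcal S|,|\mathcal A|,d$, the sets of nonregular points form a family definable in the real exponential field, with $r$ and the problem data as parameters. Fact F.3 bounds their cardinalities uniformly. ∎

**Lemma E.4 (Anti-concentration).** *In the template, let $\lambda_t\ge0$ be deterministic, finitely supported weights with $\lambda_t\ge\lambda>0$ on $n$ consecutive indices. Then, for $r\ge0$,*
$$\mathbb P\Big(\Big|\sum_t\lambda_t\varsigma(x_t)\Big|\le r\Big)\le C_0\Big(\sqrt{\frac{\tau'}n}+\frac r{\lambda\sqrt{n\tau'}}\Big).$$

*Proof.* We may assume $k=\lfloor n/(2\tau')\rfloor\ge1$. Take $k$ disjoint segments of length $2\tau'$ among the $n$ indices. Call a segment *good* if:

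- its first half contains a refresh;
- its second half contains no refresh after its own first step;
- its second half contains action $4$ at least $\tau'/8$ times.

These events are independent, with probabilities at least $1-1/e$, $1/e$ and $1/7$. Different segments are also independent. By Chebyshev's inequality, at least $c_0k$ segments are good, except with probability $C_0/k$.

Given the actions and refresh times, the sum is a weighted sum of independent uniform signs. Each good segment supplies a distinct sign with weight at least $\lambda\tau'/8$. Condition on the remaining signs and apply Fact F.2. ∎

**Lemma E.5 (Stable recursions).** *Let $X_0=0$ and $X_{t+1}=(1-k_t)X_t+f_t+n_t$. Suppose that the $k_t\in[k,1]$ are deterministic, with $k>0$, and that the $n_t$ are martingale differences. With $\|\cdot\|_*$ the maximum $L^q$ norm over the run,*
$$\|X\|_*\le\|f\|_*/k+\sqrt{q/k}\,\|n\|_*.$$

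*Proof.* Unroll the recursion. The weights are deterministic, and both their sum and the sum of their squares are at most $1/k$. Apply Minkowski's inequality to the $f_t$ and Fact F.1 to the $n_t$. ∎

## F Other Supporting Results

**Fact F.1 (Rio, 2009).** Real martingale differences $n_j$ satisfy $\|\sum_jn_j\|_{L^q}^2\le(q-1)\sum_j\|n_j\|_{L^q}^2$ for $q\ge2$.

**Fact F.2 (Kolmogorov–Rogozin inequality; Rogozin, 1961).** Let $\xi_1,\dots,\xi_k$ be independent signs, each taking either value with probability at least $1/4$. If $|\lambda_j|\ge\lambda>0$ for all $j$, then
$$\sup_y\mathbb P\Big(\Big|y+\sum_j\lambda_j\xi_j\Big|\le r\Big)\le\frac{C_0(1+r/\lambda)}{\sqrt k}.$$

**Fact F.3 (Wilkie, 1996; van den Dries, 1998).** In the real exponential field, the domain of a definable function of one variable splits into finitely many points and open intervals. On each interval, the function is $C^1$ and either constant or strictly monotone. Moreover, the finite sets in a definable family have uniformly bounded cardinality.

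**Fact F.4 (Quantifier elimination; Basu et al., 2006).** Consider a first-order formula over the real field with one free variable, a bounded number of quantified variables, and a bounded number of polynomials of degree at most $k$, where $k\ge2$. It is equivalent to a quantifier-free formula with $k^{O(1)}$ polynomials of degree $k^{O(1)}$. In particular, if it defines a finite set, that set has at most $k^{O(1)}$ points.
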